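\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\CF}{{\mathcal F}}
\newcommand{\CG}{{\mathcal G}}
\newcommand{\CR}{{\mathcal R}}
\newcommand{\one}{{\mathbf 1}}

\title[A limit order book with a Brownian fundamental value]{A limit order book with a Brownian fundamental value and no cancellations: unexecuted orders, stale quotes, and spreads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kelly and Yudovina showed that the Stigler--Luckock limit order book leaves a positive proportion of orders unexecuted, and that its best quotes have limiting distributions. We show that neither conclusion survives a Brownian motion of the fundamental value, however slow. Unit bids and asks arrive at equal Poisson rates and are never cancelled. They are priced at the fundamental value plus bounded offsets with continuous laws, bid offsets being stochastically no larger than ask offsets. As the accumulated variance $T$ of the fundamental value grows, the proportion of unexecuted orders is asymptotic to $\pi^2/\log^2T$. At a uniformly chosen time, the spread and the distances from the best quotes to the fundamental value are all $T^{Z+o(1)}$ in distribution, for a single random exponent $Z$ with density $8z$ on $[0,1/2]$. Neither limit depends on the offset laws.
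\end{abstract}

\maketitle

\section{Introduction.}

A limit order book (LOB) stores offers to buy (bids) and to sell (asks) until they can be matched. In the model of Stigler \cite{Stigler} and Luckock \cite{Luckock}, unit orders arrive in Poisson streams with independent prices drawn from fixed distributions, and an order that cannot trade waits indefinitely. Kelly and Yudovina \cite{KY} proved, for price densities bounded above and below, that this book settles down. When prices are uniform on $(0,1)$, a proportion $\kappa\approx0.218$ of the orders is never executed, and the highest bid and lowest ask have limiting distributions on $[\kappa,1-\kappa]$.

Kelly and Yudovina justify fixed price distributions by a separation of time scales: trading is fast and fundamentals change slowly. They apply the model only to periods in which the fundamentals stay put. The natural strengthening of their results would say that a book driven by a sufficiently slow fundamental value follows that value, resembling at each moment a translate of the static book. We show that this is false when the fundamental value is a Brownian motion, and we find what happens instead.

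Consider an example. Bids and asks each arrive at unit rate. The price of an order is a uniform variable on $(0,1)$ plus the current value of a Brownian motion with volatility $\sigma\in(0,1]$. Put $T=\sigma^2t$. If $t$ is large and $T$ is small, the mean proportion of orders unexecuted at time $t$ is close to $\kappa$. As $T\to\infty$, however small $\sigma$ may be, the proportion is asymptotic to
\[
\frac{\pi^2}{\log^2T}.
\]
So nearly all orders trade, but they trade at stale prices. At a uniformly chosen time before $t$, with probability tending to one, both best quotes lie on the same side of the fundamental value. Their distances from it, and from each other, are $T^{Z+o(1)}$ in distribution, where
\[
\BP(Z\le z)=4z^2,\qquad 0\le z\le 1/2.
\]
Thus the spread diverges, and even its order of magnitude remains random. The same limits hold for all bounded, continuously distributed offsets such that those of bids are stochastically no larger than those of asks.

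Here is a heuristic explanation. Suppose that a proportion $\rho(u)$ of the orders from a period of length $u$ is left in the book. The bids left over are, roughly, the lowest ones. If the fundamental value spent less than a proportion $\rho(u)$ of the last $u$ units of time below its present level, then some of these bids lie above it. They form a wall that absorbs every arriving ask, and the book stops growing. Walls of asks arise in the same way. For Brownian motion such lopsided periods occur at rate $\frac2\pi\sqrt\rho$ per unit of $\log u$. This suggests $d\rho/d\log u=-\frac2\pi\rho^{3/2}$, whose solutions are asymptotic to $\pi^2/\log^2u$. The exponent $Z$ records the longest lopsided period. The main difficulty in a proof is that walls arise only on rare paths, on which the book need not have grown at its usual rate.

The rigorous work on this model that we know of keeps the price distributions fixed. Besides \cite{KY}, Swart \cite{Swart} characterizes positive recurrence in the presence of market orders, and Per\v{z}ina and Swart \cite{PS} add market makers. Formentin and Swart \cite{FS} find the shape near the threshold of a one-sided analogue. Slanina \cite{Slanina} simulates a variant in which orders expire and are placed around the last trade price, rather than around an exogenous value. Stale quotes following a move in a public signal are central to the argument of Budish, Cramton and Shim \cite{BCS}, in a different model.

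We borrow two tools from this literature. One is the perturbation lemma of \cite{KY}. The other is Lindley's formula for the number of orders above a given priority, used in the one-sided setting in \cite{FS}. Small occupation times also have a history. Chung and Erd\H{o}s \cite{CE} gave an integral test for the time a random walk spends positive, in which the proportion $1/\log^2u$ is the borderline among powers of the logarithm. Baldassarri et al.\ \cite{BBDG} used stable laws to compute, in a renewal model, the exponent governing the probability that an occupation fraction stays above a constant. Our Lemma~\ref{lm:barrier} is a two-sided version of that calculation for small, varying barriers. The contribution here is to show that the order book drives itself to the Chung--Erd\H{o}s borderline, to identify the constant, and to deduce the law of the quotes.

Section~\ref{sec:model} states the model and results. Section~\ref{sec:prelim} collects estimates for the book and for Brownian motion, and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:discussion} treats short horizons, the gains from trade, and the role of the assumptions.

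\section{Model and results.}\label{sec:model}

\noindent{\bf Fundamental value:} Let $X$ be a standard Brownian motion with $X_0=0$, so that time is measured in units of variance. For convenience $X$ is two-sided.

\noindent{\bf Initial state:} The book is empty at time $0$.

\noindent{\bf Order arrival process:} Bids and asks arrive as Poisson processes, each of rate $\nu\ge1$, independent of each other and of $X$. A large $\nu$ means a wide separation of time scales. An order arriving at time $t$ has price $X_t+\xi$. The offsets $\xi$ are independent of each other and of everything else, with distribution function $F_b$ for bids and $F_a$ for asks. We assume throughout that
\begin{equation}\label{eq:assume}
F_a\text{ and }F_b\text{ are continuous, both laws are supported in }[0,1],\text{ and }F_a\le F_b.
\end{equation}
This includes every case in which bids and asks have the same density on $(0,1)$.

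\noindent{\bf Change at order arrival:} Let $\beta_t$ be the highest bid and $\alpha_t$ the lowest ask, with values $-\infty$ and $+\infty$ when there is none. An arriving bid priced at or above the lowest ask is executed against it, and both leave. Any other arriving bid joins the book. Asks are treated symmetrically. There are no cancellations.

\medskip

Let $B_t$ and $A_t$ be the measures that put mass $1/\nu$ at the price of each bid, respectively ask, in the book. Their total masses are $|B_t|$ and $|A_t|$. The mean mass of bids arriving by time $T$ is $T$, so $|B_T|/T$ measures the proportion left unexecuted.

\begin{theorem}[Unexecuted orders]\label{thm:size}
Under \eqref{eq:assume},
\[
\lim_{T\to\infty}\ \sup_{\nu\ge1}\ \BE\left|\frac{\log^2T}{T}\,|B_T|-\pi^2\right|=0,
\]
and the same holds for $|A_T|$.
\end{theorem}

\begin{theorem}[Distribution of the quotes]\label{thm:quotes}
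Assume \eqref{eq:assume}. Let $\tau$ be uniform on $[0,T]$ and independent of the market, and let $\nu=\nu(T)\ge1$ be arbitrary. As $T\to\infty$,
\[
\frac1{\log T}\Bigl(\log|\beta_\tau-X_\tau|,\ \log|\alpha_\tau-X_\tau|,\ \log(\alpha_\tau-\beta_\tau)\Bigr)\ \Longrightarrow\ (Z,Z,Z),
\]
where $\BP(Z\le z)=4z^2$ for $0\le z\le1/2$. Moreover $\BP(\beta_\tau\le X_\tau\le\alpha_\tau)\to0$.
\end{theorem}

\begin{corollary}[Uniform offsets]\label{cor:uniform}
Let bids and asks arrive at unit rate with offsets uniform on $(0,1)$, and let the fundamental value have volatility $\sigma\in(0,1]$, which may depend on $t$. As $t\to\infty$, the mean number of bids in the book at time $t$ is asymptotic to
\[
\kappa t\quad\text{if }\sigma^2t\to0,\qquad\qquad \frac{\pi^2t}{\log^2(\sigma^2t)}\quad\text{if }\sigma^2t\to\infty,
\]
where $\kappa\approx0.218$ is the threshold of \cite[Corollary 2.3]{KY}.
\end{corollary}

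\subsection{Brief summary of notation.}
We write $L=\log T$, and $\tau$ is always as in Theorem~\ref{thm:quotes}. The history of $X$ and of the arrivals up to time $t$ is $\CF_t$. The terms $o(1)$ and ``with high probability'' (w.h.p.) refer to $T\to\infty$ with the other parameters fixed. They are uniform in $\nu\ge1$ and in any deterministic time $t\in[0,T]$ that appears, so they also apply at independent random times such as $\tau$. Constants $C$ never depend on $T$, $t$ or $\nu$. Put
\begin{gather*}
w_t=F_b(\alpha_t-X_t)-F_a(\beta_t-X_t),\qquad W(s,t)=\int_s^tw_r\,dr,\qquad \rho(t)=\frac{\BE W(0,t)}t,\\
\Gamma^\pm_t(u)=\int_{t-u}^t\one\{\pm(X_r-X_t)>0\}\,dr,\qquad \Gamma_t(u)=\min\{\Gamma_t^+(u),\Gamma_t^-(u)\},\qquad g(u)=\frac{\pi^2}{\log^2u}.
\end{gather*}
We write $W(I)$ for the integral of $w$ over an interval $I$. The \emph{dyadic intervals} are those obtained by repeatedly halving $[0,T]$, and those of a given length form a \emph{generation}.

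\section{Preliminary results: queues and occupation times.}\label{sec:prelim}

\subsection{The book.}
Since $\beta_t<\alpha_t$, assumption \eqref{eq:assume} gives $0\le w_t\le1$. Bids join the book at rate $\nu F_b(\alpha_t-X_t)$ and leave it at rate $\nu F_a(\beta_t-X_t)$. Asks join at rate $\nu(1-F_a(\beta_t-X_t))$ and leave at rate $\nu(1-F_b(\alpha_t-X_t))$. Hence
\begin{equation}\label{eq:mart}
|B_t|-W(0,t)\quad\text{and}\quad|A_t|-W(0,t)
\end{equation}
are martingales, whose increments over a time $u$ have variance at most $2u/\nu\le2u$. It is therefore $W$ that we need to understand.

Let $\Phi_t(u,x)$ be the mass of bids that arrive in $(t-u,t]$ with price above $x$, minus the mass of all bids executed in $(t-u,t]$. Put $\omega(u)=(1+u)^{1/2}\log^2(2+u)$.

\begin{lemma}[Queue formula]\label{lm:queue}
We have $B_t(x,\infty)=\max_{0\le u\le t}\Phi_t(u,x)$, and $B_{t-u}(x,\infty)=0$ for every maximizer $u$. For each $t\ge0$ and real $y$ there is a random variable $R\ge0$, with $\BE R$ bounded by an absolute constant, such that
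\begin{equation}\label{eq:queue}
\bigl|\Phi_t(u,X_t+y)-W(t-u,t)+\Gamma^-_t(u)\bigr|\le R\,(1+|y|)\,\omega(u),\qquad 0\le u\le t.
\end{equation}
The corresponding statements hold for $A_t(-\infty,x)$, with $\Gamma^+$ in place of $\Gamma^-$.
\end{lemma}

\begin{proof}
Think of each arriving order as joining the book first. A trade, if there is one, then removes the highest bid. So at each arrival $B(x,\infty)$ changes from $q$ to $(q+\Delta)^+$, where $\Delta$ is the contribution of that arrival to $\Phi$. This is Lindley's recursion, and the maximum formula is its solution. The claim about maximizers follows from $B_t(x,\infty)\ge B_{t-u}(x,\infty)+\Phi_t(u,x)$.

Next, $\Phi_t(u,x)$ equals $|B_t|-|B_{t-u}|$ minus the mass of bids arriving in $(t-u,t]$ with price at most $x$. For $x=X_t+y$ we make three replacements. First we replace $|B_t|-|B_{t-u}|$ by $W(t-u,t)$. Then we replace the arriving mass by its conditional mean given $X$, which is $\int_{t-u}^tF_b(x-X_r)\,dr$. By Doob's inequality, the supremum over $u\le2^k$ of each of these two errors has mean at most $C2^{k/2}$. Finally we replace the integral by $\Gamma_t^-(u)$. This error is at most the time in $[t-u,t]$ during which $|X_r-X_t|\le1+|y|$, so its supremum has mean at most $C(1+|y|)2^{k/2}$.

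If $M_k$ is the supremum of the total error over $u\le\min(2^k,t)$, we may take $R=C(1+|y|)^{-1}\sum_{k\ge0}2^{-k/2}(k+1)^{-2}M_k$.
\end{proof}

We say there is an \emph{$h$-wall} at time $t$ if $B_t(X_t+h,\infty)\ge h^2$ (a wall of bids) or $A_t(-\infty,X_t-h)\ge h^2$ (a wall of asks).

\begin{corollary}[Old orders]\label{cor:old}
Fix $0<v'<v<1$. For $t\in[0,T]$, both of the following implications hold w.h.p.
\begin{enumerate}
\item If $W(t-u,t)\ge\Gamma_t(u)+u/L^3$ for some $u\in[T^v,t]$, then there is an $h$-wall at time $t$ with $h^2=T^{v'}$.
\item If $W(t-u,t)\le\Gamma_t(u)-u/L^3$ for all $u\in[T^v,t]$, then all bids above $X_t$ and all asks below $X_t$ in the book at time $t$ arrived after time $t-T^v$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:queue} to bids and asks with $y\in\{-h,0,h\}$. W.h.p.\ all the variables $R$ are at most $L$, and then the errors are $o(u/L^3)$ uniformly for $u\in[T^v,t]$. Part (1) follows from the maximum formula. In part (2), $\Phi_t(u,X_t)<0=\Phi_t(0,X_t)$ for $u\ge T^v$, so every maximizer is smaller than $T^v$. The same applies to asks.
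\end{proof}

\begin{lemma}[Restarting]\label{lm:restart}
For $t\ge0$ and $0<m\le u$,
\[
\BE[W(t,t+m)\mid\CF_t]\le m\rho(m),\qquad \BE\bigl(W(t,t+u)-u\rho(m)\bigr)^+\le2\sqrt{mu}.
\]
\end{lemma}

\begin{proof}
We use the following pathwise fact \cite[Lemma 3.1]{KY}: two books that initially differ by one order, and receive the same arrivals, differ by one order at all times. Remove the orders present at time $t$ one by one. The increase of $|A|+|B|$ over $[t,t+m]$ is then seen to be at most the total mass, at time $t+m$, of a book started empty at time $t$. That mass is independent of $\CF_t$ and has mean $2m\rho(m)$. Now \eqref{eq:mart} gives the first bound.

For the second, cut $[t,t+u]$ into $\lfloor u/m\rfloor$ blocks of length $m$ and a remainder, which contributes at most $m$. The block integrals of $w$, minus their conditional means, are martingale differences bounded by $m$. Their sum has second moment at most $mu$.
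\end{proof}

\begin{lemma}[Walls stop growth]\label{lm:wall}
Let $h\ge2$ and $m>0$. On the event that there is an $h$-wall of bids at time $t$, with conditional probability at least $1-5m/h^2$ given $\CF_t$ we have $\beta_s>X_s+h/2$ for all $s\in[t,t+m]$. For a wall of asks the same holds with $\alpha_s<X_s-h/2$. Consequently
\begin{equation}\label{eq:wall}
\frac1m\,\BE[W(t,t+m)\mid\CF_t]\le\rho(m)\,\one\{\text{no $h$-wall at }t\}+\frac{5m}{h^2}.
\end{equation}
\end{lemma}

\begin{proof}
For bids, the conclusion can fail only if $X$ moves by $h/2$ or a mass $h^2$ of asks arrives. These events have probabilities at most $4m/h^2$ and $m/h^2$. Asks are symmetric. If $\beta_s>X_s+1$ or $\alpha_s<X_s$, then $w_s=0$. Together with Lemma~\ref{lm:restart} this gives \eqref{eq:wall}.
\end{proof}

In the other direction, the book grows when few orders stand in its way. Choose $x_1<x_2$ in $[0,1]$ at which $(F_a+F_b)/2$ equals $1/3$ and $2/3$. Call a time $t$ \emph{$K$-open} if
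\[
B_t(X_t+x_1,\infty)+A_t(-\infty,X_t+x_2)\le K.
\]

\begin{lemma}[Open times]\label{lm:open}
For each $K$ there is $H$, not depending on $\nu$ or $T$, such that $\BP(\tau\text{ is $K$-open})\le H\rho(T)+H^2/T$.
\end{lemma}

\begin{proof}
Fix $t$, put $y_i=X_t+x_i$, and let $s\ge t$. If $\beta_s>y_1$, the drift of $B_s(y_1,\infty)$ is $w_s-F_b(y_1-X_s)$. Otherwise it is $(F_b(\alpha_s-X_s)-F_b(y_1-X_s))^+$, which is at most $w_s$ by \eqref{eq:assume}. Similarly the drift of $A_s(-\infty,y_2)$ is $w_s-(1-F_a(y_2-X_s))$ if $\alpha_s<y_2$, and at most $w_s$ otherwise. If both $\beta_s\le y_1$ and $\alpha_s\ge y_2$, then $w_s\ge F_b(y_2-X_s)-F_a(y_1-X_s)$. In all cases the sum of the two drifts is at most $3w_s-\psi(X_s-X_t)$, where
\[
\psi(y)=\min\bigl\{F_b(x_1-y),\ 1-F_a(x_2-y),\ F_b(x_2-y)-F_a(x_1-y)\bigr\}.
\]
This function is continuous and nonnegative, and $\psi(0)\ge1/3$. We can therefore choose $H$ with $\BE\int_0^H\psi(X_s)\,ds\ge K+3$. The two masses stay nonnegative, so $\BE[W(t,t+H)\mid\CF_t]\ge1$ whenever $t$ is $K$-open. Finally, $\BE W(\tau,\tau+H)\le(H/T)\,\BE W(0,T+H)\le H\rho(T)+H^2/T$.
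\end{proof}

\subsection{The fundamental value.}
For each $t$, the process $(X_{t-u}-X_t)_{u\ge0}$ is a standard Brownian motion. The arcsine law gives
\begin{equation}\label{eq:arcsine}
\BP(\Gamma_t(u)\le\epsilon u)\le2\sqrt\epsilon.
\end{equation}
Since $\Gamma_t$ is nondecreasing, a union bound over the scales $2^ku_1$ gives
\begin{equation}\label{eq:union}
\BP\bigl(\Gamma_t(u)\le\epsilon u\text{ for some }u\in[u_1,u_2]\bigr)\le C\sqrt\epsilon\,\bigl(1+\log(u_2/u_1)\bigr).
\end{equation}
We also need the exact limit.

\begin{lemma}[Staying above a barrier]\label{lm:barrier}
Let $c:[0,1]\to[0,\infty)$ be bounded, with finitely many discontinuities. Then
\[
\BP\Bigl(\Gamma_t(T^v)\ge\frac{c(v)^2}{L^2}\,T^v\text{ for all }v\in[0,1]\Bigr)\longrightarrow\exp\Bigl(-\frac2\pi\int_0^1c(v)\,dv\Bigr).
\]
\end{lemma}

\begin{proof}
The probability is monotone in $c$, so we may assume that $c$ is a step function, equal to $c_i$ on $(v_{i-1},v_i)$. Its values at the breakpoints do not matter, by \eqref{eq:arcsine}, and steps with $c_i=0$ can be ignored.

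Let $S^+_x$ and $S^-_x$ be the times spent positive and negative by $(X_{t-u}-X_t)_{u\ge0}$ before its local time at zero exceeds $x$. With a suitable normalization of local time, these are independent subordinators with Laplace exponent $\sqrt\lambda$ \cite[Chapter XII]{RY}. Each has jumps larger than $y$ at rate $(\pi y)^{-1/2}$. Also $S^\pm_1$ has the law of $1/(2N^2)$ with $N$ standard normal, so it has a bounded density and $\BE(S^\pm_1)^{-1/2}=2/\sqrt\pi$.

Put $S=S^++S^-$ and $\ell_i=T^{v_i/2}$. The law of $S_{\ell_i}/T^{v_i}$ does not depend on $T$. By \eqref{eq:union}, replacing each range $[T^{v_{i-1}},T^{v_i}]$ by $[S_{\ell_{i-1}},S_{\ell_i}]$ therefore changes our probability by $o(1)$. The ratio $\Gamma^+_t(u)/u$ is monotone during each excursion. So, with $\epsilon_i=c_i^2/(L^2-c_i^2)$, the modified event is
\[
\epsilon_iS^\pm_x-S^\mp_x\le0\quad\text{for both signs, all $i$, and all }x\in[\ell_{i-1},\ell_i].
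\]
These inequalities hold w.h.p.\ at $x=\ell_{i-1}$. Each left-hand side is a strictly stable process of index $1/2$. Such a process does not hit points \cite[Chapter VIII]{Bertoin}, so it can first become positive only by a jump from $(-\infty,0]$ to $(0,\infty)$. It remains to find the probability that there is no such jump.

These jumps occur at rate
\[
\sqrt{\epsilon_i/\pi}\;(S^\mp_x-\epsilon_iS^\pm_x)^{-1/2}\,\one\{S^\mp_x>\epsilon_iS^\pm_x\}.
\]
At $x=1$, the factor following $\sqrt{\epsilon_i/\pi}$ tends almost surely to $(S^\mp_1)^{-1/2}$. Its moment of order $3/2$ is bounded, by independence and the bounded density, so the convergence also holds in mean. By scaling, replacing the rate by $\sqrt{\epsilon_i/\pi}\,(S_x^\mp)^{-1/2}$ makes an error of mean $o(1)/(Lx)$, which integrates to $o(1)$.

The process $y\mapsto e^y(S^\mp_{e^y})^{-1/2}$ is stationary, and it is ergodic by Blumenthal's zero--one law. Hence the compensator of the total number of these jumps converges in probability to
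\[
\sum_i2\cdot\frac{c_i}{L\sqrt\pi}\cdot\frac2{\sqrt\pi}\cdot\frac{(v_i-v_{i-1})L}2=\frac2\pi\int_0^1c(v)\,dv.
\]
A simple counting process with a continuous compensator can be written as a unit Poisson process evaluated at that compensator \cite{DVJ}. The result follows.
\end{proof}

The next lemma deals with the difficulty mentioned in the introduction. Whatever holds for most intervals also holds, with probability close to one, inside the lopsided periods that end at a typical time. Fix $\eta\in(0,1/8)$. For $0<u\le t\le T$, the \emph{pieces} of $[t-u,t]$ are the dyadic intervals contained in it whose length lies in $(\eta u/2,\eta u]$. Their total length is at least $(1-2\eta)u$.

\begin{lemma}[Marked intervals]\label{lm:marked}
Let $c>0$ and $0<v<v'\le1$. Suppose that some dyadic intervals are marked, in any way that does not depend on $\tau$. Suppose that the expected proportion of marked intervals is at most $p$ in each generation whose length lies in $(\eta T^v/2,\eta T^{v'}]$. Call $t$ \emph{spoilt} if there is $u\in[T^v,T^{v'}]$, with $u\le t$, such that $\Gamma_t(u)\le cu/L^2$ and some piece of $[t-u,t]$ is marked. Then, with an absolute constant $C$,
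\[
\BP(\tau\text{ is spoilt})\le C\,(v'-v+1/L)\sqrt{cp/\eta}.
\]
\end{lemma}

\begin{proof}
Consider one generation, of length $\ell$, and put $d=\ell/\eta\le T$ and $\epsilon=2c/L^2$. This generation supplies the pieces when $d\le u<2d$, so any time $t$ that it spoils satisfies $\Gamma_t(d)\le\epsilon d$. Cover $[0,T]$ by at most $2T/d$ consecutive intervals $J$ of length $d$. Let $\phi_J$ be the proportion of $t\in J$ with $\Gamma_t(d)\le\epsilon d$.

For $s<t$ in $J$ we have $\Gamma_t(t-s)\le\Gamma_t(d)$, and $\Gamma_t(t-s)$ is independent of $\Gamma_s(d)$. By \eqref{eq:arcsine},
\[
\BP\bigl(\Gamma_s(d)\le\epsilon d,\ \Gamma_t(d)\le\epsilon d\bigr)\le4\epsilon\sqrt{d/(t-s)}.
\]
Integration gives $\BE\phi_J^2\le11\epsilon$.

A marked interval can spoil only times in the stretch of length $2d$ that starts at its left endpoint. That stretch meets at most three of the intervals $J$. The expected number of $J$ so affected is thus at most $3pT/(\eta d)$. By the Cauchy--Schwarz inequality, this generation spoils $\tau$ with probability at most
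\[
\frac dT\,\BE\sum_J\phi_J\one\{J\text{ is affected}\}\le C\sqrt{\epsilon p/\eta}.
\]
There are at most $2+(v'-v)L/\log2$ generations to consider.
\end{proof}

\begin{lemma}[Regularity]\label{lm:reg}
Fix $\zeta>0$. W.h.p.\ all of the following hold.
\begin{enumerate}
\item $|X_t-X_s|\le L\sqrt{1+|t-s|}$ for all $s,t\in[-T,T]$.
\item During any period of length $u\ge1$ in $[-T,T]$, the time that $X$ spends in any interval of length $d\ge1$ is at most $L^2d\sqrt u$.
\item $|\Gamma_t(u)-\Gamma_s(u)|\le u/L^3$ for all $s,t\in[0,T]$ and all $u$ with $T^\zeta(1+|t-s|)\le u\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Gaussian tail bounds and a union bound over integer times and unit periods. The time $\Theta$ spent in a unit interval during a period of length $n$ has mean at most $\sqrt n$ from any starting point. The Markov property then gives $\BE\Theta^k\le k!\,n^{k/2}$, so $\BE\exp(\Theta/(2\sqrt n))\le2$. Given (1), only polynomially many periods and unit intervals with integer endpoints are relevant, and a union bound gives (2). For (3), shifting the period and then the level gives
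$|\Gamma^\pm_t(u)-\Gamma^\pm_s(u)|\le|t-s|+L^3\sqrt{u(1+|t-s|)}$.
\end{proof}

\section{Proof of main results.}\label{sec:proofs}

The proof proceeds in three parts.
\begin{enumerate}
\item A book that grows too quickly builds walls too often. This gives the upper bound on $\rho$.
\item We compare $W$ with an explicit process that grows only when doing so builds no wall. This gives a matching lower bound, locally in time, and Theorem~\ref{thm:size}.
\item The local bounds show that the quotes are determined, on a logarithmic scale, by the longest lopsided period. This gives Theorem~\ref{thm:quotes}.
\end{enumerate}

We twice use the following fact. If $D$ is Lipschitz on an interval and vanishes at the left endpoint, and $\CR$ is the set of \emph{record times}, at which $D$ equals its running maximum, then
\begin{equation}\label{eq:record}
\max D=\int_\CR D'(t)\,dt.
\end{equation}

\subsection{Upper bound.}

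\begin{proposition}[Upper bound on growth]\label{prop:upper}
Let $r(T)=\sup_{\nu\ge1}\rho(T)\log^2T$. Then $\limsup_{T\to\infty}r(T)\le\pi^2$.
\end{proposition}

\begin{proof}
{\bf Step 1: $r$ is bounded.} Put $m=h=T^{1/8}$ and $\mu=(40/L)^2$. Call $t$ \emph{heavy} if $W(t-u,t)\ge2\mu u-m$ for all $u\in[0,t]$. This event belongs to $\CF_t$. Let $\CR$ be the set of record times of $W(0,s)-2\mu s$. If $s\in\CR$ and $s\ge m$, then every $t\in[s-m,s]$ is heavy, because $w\le1$. By \eqref{eq:record} and Fubini's theorem,
\[
W(0,T)-2\mu T\le m+\int_{\CR\cap[m,T]}w_s\,ds\le m+\frac1m\int_0^T\one\{t\text{ is heavy}\}\,W(t,t+m)\,dt.
\]
So \eqref{eq:wall} gives
\[
\rho(T)\le2\mu+\frac mT+\frac{5m}{h^2}+\rho(m)\,\BP(\tau\text{ is heavy and has no $h$-wall}).
\]
If $\tau$ is heavy and $\Gamma_\tau(u)<\mu u$ for some $u\in[T^{1/2},T^{3/4}]$, then w.h.p.\ Corollary~\ref{cor:old}(1) provides an $h$-wall. By Lemma~\ref{lm:barrier}, the probability in the display is therefore at most $e^{-20/\pi}+o(1)$, which is eventually less than $1/128$. Since $L^2=64\log^2m$, we obtain $r(T)\le C+r(T^{1/8})/2$ for all large $T$. As $r(T)\le\log^2T$, it follows that $r$ is bounded on $[1,\infty)$.

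{\bf Step 2: the constant.} Let $\bar r=\limsup r(T)$, and suppose $\bar r>0$. We work along a sequence of pairs $(T,\nu)$ with $T\to\infty$ and $L^2\rho(T)\to\bar r$. Fix $\eta,\epsilon\in(0,1/8)$ and put
\[
m=T^{1-\epsilon},\quad h^2=T^{1-\epsilon+\epsilon^2},\quad v=1-\epsilon+2\epsilon^2,\quad v'=1-\epsilon^2,\quad\lambda=\frac{\bar r}{(1-\epsilon)^2L^2}.
\]
Then $\rho(m)\le(1+o(1))\lambda$ and $\rho(T)\ge(1-2\epsilon-o(1))\lambda$. Averaging \eqref{eq:wall} over $t\in[0,T]$ gives
\[
\rho(T)\le m/T+5m/h^2+\rho(m)\,\BP(\text{no $h$-wall at }\tau),
\]
and hence
\begin{equation}\label{eq:fewwalls}
\BP(\text{$h$-wall at }\tau)\le2\epsilon+o(1).
\end{equation}

We now bound this probability from below. Mark a dyadic interval $I$ of length $\ell$ if $W(I)<(1-\eta)\lambda\ell$. Summing over a generation with $\ell\ge\eta T^v/2$, and using Lemma~\ref{lm:restart},
\[
\sum_I\BE(\lambda\ell-W(I))^+=(\lambda-\rho(T))T+\sum_I\BE(W(I)-\lambda\ell)^+\le(2\epsilon+o(1))\lambda T.
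\]
So for large $T$ Lemma~\ref{lm:marked} applies with $p=3\epsilon/\eta$ and $c=2\bar r$. It shows that $\tau$ is spoilt with probability at most $C\epsilon^{3/2}+o(1)$, where $C$ depends only on $\eta$ and $\bar r$.

By Lemma~\ref{lm:barrier}, with probability at least
\[
1-\exp\Bigl(-\tfrac2\pi\sqrt{(1-4\eta)\bar r}\,(v'-v)\Bigr)-o(1)
\]
there is $u\in[T^v,T^{v'}]$ with $u\le\tau$ and $\Gamma_\tau(u)<(1-4\eta)\lambda u$. If $\tau$ is not spoilt, then no piece of $[\tau-u,\tau]$ is marked, so $W(\tau-u,\tau)\ge(1-3\eta)\lambda u$. W.h.p.\ Corollary~\ref{cor:old}(1) then provides an $h$-wall. Comparison with \eqref{eq:fewwalls} gives
\[
\tfrac2\pi\sqrt{(1-4\eta)\bar r}\;\epsilon-C\epsilon^{3/2}\le2\epsilon.
\]
Divide by $\epsilon$, let $\epsilon\to0$, and then let $\eta\to0$.
\end{proof}

\begin{corollary}[Upper bound at all large scales]\label{cor:upper}
Fix $v,\eta>0$. For $t\in[0,T]$, w.h.p.\ $W(t-u,t)\le(1+\eta)g(u)u$ for all $u\in[T^v,t]$.
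\end{corollary}

\begin{proof}
Fix a small $\zeta>0$, and consider the $O(L)$ values $u=t(1+\zeta)^{-k}$ that are at least $T^v$. Lemma~\ref{lm:restart} with $m=u^{1-\zeta}$ gives
\[
\BP\bigl(W(t-u,t)>u\rho(m)+\zeta g(u)u\bigr)\le\frac{2u^{-\zeta/2}}{\zeta g(u)}.
\]
These bounds sum to $o(1)$, and $\rho(m)\le((1-\zeta)^{-2}+o(1))g(u)$ by Proposition~\ref{prop:upper}. Since $w\ge0$, intermediate values of $u$ cost at most a further factor $1+\zeta$.
\end{proof}

\subsection{Lower bound.}
Call a scale $u>1$ \emph{$k$-low at $t$} if $\Gamma_t(u)<k\,g(u)u$. Fix $\eta\in(0,1/8)$ and $\theta\in(0,1)$. A dyadic interval $I$ of length $\ell$ is \emph{clear} if no $t\in I$ has a $(1+2\eta)$-low scale in $[\ell T^\theta,T]$. It is \emph{deficient} if it is clear and $W(I)<(1-\eta)g(\ell)\ell$.

\begin{proposition}[Local lower bound on growth]\label{prop:lower}
Fix $v\in(0,1)$. Uniformly over generations of length $\ell\ge T^v$, the expected proportion of deficient intervals is at most $C\theta+o(1)$, where $C$ depends only on $v$ and $\eta$.
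\end{proposition}

\begin{proof}
Choose $\delta>0$, depending only on $v$ and $\eta$, such that
\[
\frac{1+\eta}{1+2\eta}\le1-\delta,\qquad(1-3\delta)\Bigl(\frac v{v+\delta}\Bigr)^2\ge1-\frac\eta2.
\]
Let $I$ be the interval of the given generation that contains $\tau$. We must bound the probability that $I$ is deficient.

{\bf Step 1: the comparison process.} Put $g_\delta(u)=\pi^2/(\delta L+\log u)^2$ and
\[
\CG(u)=\{t:\Gamma_t(s)\ge g_\delta(s)s\text{ for all }s\in[1,u]\}.
\]
By Lemma~\ref{lm:barrier}, $\BP(t\in\CG(T^y))\to(\delta/(\delta+y))^2$ for $y\in[0,1]$. The convergence is uniform, since the probabilities are monotone in $y$ and the limit is continuous. Thus
\[
g_\delta(1)\,\BP(t\in\CG(u))=(1+o(1))\,g_\delta(u)\qquad\text{uniformly for }1\le u\le T.
\]
This identity is where the value $\pi^2$ enters.

Let $J$ be an interval of length $u\in[L^4,T]$. The events $\{t\in\CG(u/L^4)\}$ at two times more than $u/L^4$ apart are independent. So the Lebesgue measure $|\CG(u/L^4)\cap J|$ has variance at most $2u^2/L^4$, and it is within $u/L$ of its mean with probability at least $1-2/L^2$. In that case
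\begin{equation}\label{eq:conc}
g_\delta(1)\,|\CG(u/L^4)\cap J|=(1+o(1))\,g_\delta(u)u.
\end{equation}

Put $\ell'=\ell/L^4$ and $\CG=\CG(\ell')$, and define
\[
\widetilde W(s,t)=(1-2\delta)\,g_\delta(1)\,|\CG\cap[s,t]|.
\]
By \eqref{eq:conc} and the choice of $\delta$, w.h.p.
\begin{equation}\label{eq:tildelow}
\widetilde W(I)\ge(1-3\delta)g_\delta(\ell)\ell\ge(1-\eta/2)g(\ell)\ell.
\end{equation}
Also, w.h.p.
\begin{equation}\label{eq:tildeup}
\widetilde W(\tau-u,\tau)\le(1-\delta)g_\delta(u)u\qquad\text{for all }u\in[1,\ell].
\end{equation}
For $u\le L^4$ this holds because $g_\delta(u)=(1+o(1))g_\delta(1)$. For larger $u$, apply \eqref{eq:conc} at the $O(L)$ values $u=\ell(1+\delta/2)^{-k}\ge L^4$, note that $\CG\subseteq\CG(u/L^4)$, and use monotonicity in between.

{\bf Step 2: record times in $\CG$ are rare.} Let $s_0$ be the left endpoint of $I$, and let $\CR$ be the set of record times of $\widetilde W(s_0,t)-W(s_0,t)$ on $I$. We claim that
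\begin{equation}\label{eq:rare}
\BP(\tau\in\CR\cap\CG,\ I\text{ is clear})\le C\theta+o(1).
\end{equation}
At a cost of $o(1)$ we may assume that $\tau-s_0\ge\ell'$, that \eqref{eq:tildeup} holds, and that the bound of Corollary~\ref{cor:upper} holds at $\tau$ for all $u\in[\ell',\tau]$. By \eqref{eq:union}, at a cost of $C\theta+o(1)$ we may also assume that $\tau$ has no $(1+2\eta)$-low scale in $[\ell',\ell T^\theta]$.

Suppose that the event in \eqref{eq:rare} occurs as well. For $1\le u\le\ell'$, using first $\tau\in\CR$ and last $\tau\in\CG$,
\[
W(\tau-u,\tau)\le\widetilde W(\tau-u,\tau)\le(1-\delta)g_\delta(u)u\le(1-\delta)\Gamma_\tau(u).
\]
For $\ell'\le u\le\tau$ the scale $u$ is not $(1+2\eta)$-low at $\tau$, so
\[
W(\tau-u,\tau)\le(1+\eta)g(u)u\le(1-\delta)\Gamma_\tau(u).
\]
For $u\le1$ we have $W(\tau-u,\tau)\le1$. Lemma~\ref{lm:queue} now gives
\[
B_\tau(X_\tau+x_1,\infty)\le1+\sup_{u\ge0}\bigl(2R\,\omega(u)-\delta\Gamma_\tau(u)\bigr),
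\]
and a bound of the same form for $A_\tau(-\infty,X_\tau+x_2)$.

The law of the function $\Gamma_\tau$ does not depend on $T$ or $\nu$. By \eqref{eq:arcsine} along powers of two and the Borel--Cantelli lemma, almost surely $\Gamma_\tau(u)\ge u^{2/3}$ for all large $u$. Since $\BE R\le C$, the two bounds are tight. Hence there is $K=K(\delta,\theta)$ such that their sum exceeds $K$ with probability at most $\theta$. If it does not exceed $K$, then $\tau$ is $K$-open. That has probability $o(1)$, by Lemma~\ref{lm:open} and Proposition~\ref{prop:upper}. This proves \eqref{eq:rare}.

{\bf Step 3: conclusion.} Since $w\ge0$, \eqref{eq:record} gives $(\widetilde W(I)-W(I))^+\le g_\delta(1)|\CR\cap\CG|$. Given $I$ and the market, $\tau$ is uniform on $I$. Using \eqref{eq:rare} and $g_\delta(1)\le\delta^{-2}g(\ell)$, we obtain
\[
\BE\bigl[(\widetilde W(I)-W(I))^+;\ I\text{ is clear}\bigr]\le(C\theta+o(1))\,g(\ell)\ell.
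\]
If $I$ is deficient and \eqref{eq:tildelow} holds, then $\widetilde W(I)-W(I)\ge\eta g(\ell)\ell/2$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Put $V=W(0,T)/(g(T)T)\ge0$. The interval $[0,T]$ is clear for every $\theta$, because the condition is vacuous. So Proposition~\ref{prop:lower} gives $\BP(V<1-\eta)\to0$ for every $\eta$, and hence $\BE(1-V)^+\to0$. Proposition~\ref{prop:upper} gives $\BE V\le1+o(1)$. Therefore $\BE|V-1|=\BE V-1+2\BE(1-V)^+\to0$. By \eqref{eq:mart}, both $|B_T|$ and $|A_T|$ differ from $W(0,T)$ by at most $\sqrt{2T}$ in mean.
\end{proof}

\subsection{The quotes.}

\begin{proof}[Proof of Theorem~\ref{thm:quotes}]
Put
\[
D^+=2\max\{|\beta_\tau-X_\tau|,|\alpha_\tau-X_\tau|\},\qquad D^-=\min\{\operatorname{dist}(X_\tau,[\beta_\tau,\alpha_\tau]),\ \alpha_\tau-\beta_\tau\}.
\]
The three distances in the theorem lie between $D^-$ and $D^+$. We shall show that for $0<z<1/2$,
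\begin{equation}\label{eq:goal}
\liminf\BP(D^+\le T^z)\ge4z^2,\qquad\liminf\BP(D^->T^z)\ge1-4z^2.
\end{equation}
The two events are disjoint, so both probabilities then converge and $\BP(D^-\le T^z<D^+)\to0$ for each $z$. It follows that $(\log D^-,\log D^+)/L\Rightarrow(Z,Z)$, which gives both assertions of the theorem.

We work on the event of Lemma~\ref{lm:reg} with $\zeta=\theta/4$, and discard further events of probability $o(1)$ as we go. Constants $C$ may depend on $v$ and $\eta$, but not on $\theta$.

{\bf Step 1: upper bound.} Fix $0<v<2z$, and suppose that $\tau$ has no $(1+3\eta)$-low scale in $[T^v,T]$. By Lemma~\ref{lm:barrier}, the probability of this tends to $v^{p_+}$, where $p_+=2\sqrt{1+3\eta}$. By Corollaries~\ref{cor:upper} and~\ref{cor:old}(2), all bids above $X_\tau$ and all asks below $X_\tau$ arrived after time $\tau-T^v$. Lemma~\ref{lm:reg}(1) gives
\[
\beta_\tau\le X_\tau+3LT^{v/2},\qquad\alpha_\tau\ge X_\tau-3LT^{v/2}.
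\]
Take the generation of length $\ell\in[T^v,2T^v)$, and let $I$ be the interval preceding the one that contains $\tau$. It is clear, by Lemma~\ref{lm:reg}(3). By Proposition~\ref{prop:lower}, outside an event of probability $C\theta+o(1)$ we have $W(\tau-2\ell,\tau)\ge W(I)\ge g(\ell)\ell/2$. This is much larger than $\sqrt\ell$, so by \eqref{eq:mart} both $|B|$ and $|A|$ are larger at time $\tau$ than at time $\tau-2\ell$. The book thus contains a bid and an ask that arrived after $\tau-2\ell$, and
\[
\beta_\tau\ge X_\tau-3LT^{v/2},\qquad\alpha_\tau\le X_\tau+3LT^{v/2}.
\]
Hence $\liminf\BP(D^+\le T^z)\ge v^{p_+}-C\theta$. Let $\theta\to0$, then $\eta\to0$, then $v\uparrow2z$.

{\bf Step 2: the longest lopsided period.} Now fix $2z<v<v'<1$. Take $\theta=2(v'-v)/n$, with $n$ so large that $v/2-3\theta>z$, and put $v_j=v+j\theta/2$. For $1\le j\le n$, let $E_j$ be the event that $\tau$ has a $(1-5\eta)$-low scale in $[T^{v_{j-1}},T^{v_j})$ and no $(1+3\eta)$-low scale in $[T^{v_j},T]$. These events are disjoint. With $p_-=2\sqrt{1-5\eta}$, two applications of Lemma~\ref{lm:barrier} for each $j$ give
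\begin{equation}\label{eq:sum}
\sum_j\BP(E_j)\longrightarrow\sum_jv_j^{p_+}\bigl(1-(v_{j-1}/v_j)^{p_-}\bigr).
\end{equation}
As $\theta\to0$ the right-hand side tends to $\int_v^{v'}p_-x^{p_+-1}dx$, and as $\eta\to0$ this tends to $(v')^2-v^2$.

{\bf Step 3: it produces a wall.} Fix $j$ and put
\[
h^2=T^{v_j-\theta},\qquad m=T^{v_j-2\theta},\qquad t=\tau-m.
\]
The time $t$ is independent of the market, and its law is within $o(1)$ of that of $\tau$ in total variation. On $E_j$, Lemma~\ref{lm:reg}(3) shows that $t$ has a $(1-4\eta)$-low scale $u\in[T^{v_{j-1}},T^{v_j})$ and no $(1+2\eta)$-low scale in $[T^{v_j},T]$. It also shows that every piece of $[t-u,t]$ is clear. Indeed a piece lies within $2T^{v_j}$ of $\tau$, and its length $\ell$ satisfies $\ell T^\theta\ge\frac\eta2T^{v_j+\theta/2}$.

Mark the deficient intervals. Apply Proposition~\ref{prop:lower} with exponent $v/2$, and Lemma~\ref{lm:marked} to the range $[T^{v_{j-1}},T^{v_j}]$ with $c=\pi^2/v^2$. They show that $t$ is spoilt with probability at most $C\theta^{3/2}+o(1)$. Suppose that $E_j$ occurs and $t$ is not spoilt. Then the pieces of $[t-u,t]$ are clear and not deficient. Since $g$ is decreasing,
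\[
W(t-u,t)\ge(1-\eta)(1-2\eta)g(u)u\ge\Gamma_t(u)+\eta g(u)u.
\]
By Corollary~\ref{cor:old}(1) there is an $h$-wall at time $t$. We take it to be a wall of bids, the other case being symmetric. As $m/h^2\to0$, Lemma~\ref{lm:wall} gives
\begin{equation}\label{eq:above}
\beta_s>X_s+h/2\qquad\text{for all }s\in[t,\tau].
\end{equation}
In particular $\operatorname{dist}(X_\tau,[\beta_\tau,\alpha_\tau])\ge h/2$.

{\bf Step 4: the wall opens the spread.} By \eqref{eq:above}, every bid arriving in $(t,\tau]$ joins the book below the highest bid, and every ask arriving then is executed at once. So $\beta$ is nonincreasing on $[t,\tau]$, and $\alpha_\tau=\alpha_t>\beta_t$. The arriving asks have mass at least $m/2$, and the bids they remove have prices in $[\beta_\tau,\beta_t]$.

These prices exceed $X_t$, by \eqref{eq:above} and Lemma~\ref{lm:reg}(1). Since $t$ has no $(1+2\eta)$-low scale in $[T^{v_j},T]$, Corollaries~\ref{cor:upper} and~\ref{cor:old}(2) show that all the removed bids arrived in $(\tau-2T^{v_j},\tau]$.

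Let $M_k$ be the mass of bids arriving in that period with price in $[k,k+1)$, for integer $k$. Given $X$ and $\tau$, each $M_k$ has mean at most $3L^2T^{v_j/2}$ by Lemma~\ref{lm:reg}(2), and the variances sum to at most $2T^{v_j}$. By Chebyshev's inequality, w.h.p.\ $M_k\le L^3T^{v_j/2}$ for all $k$. Therefore
\[
\alpha_\tau-\beta_\tau\ge\beta_t-\beta_\tau\ge\frac m{2L^3T^{v_j/2}}-2\ge T^{v_j/2-3\theta}.
\]

We have shown that $\BP(E_j,\ D^-\le T^z)\le C\theta^{3/2}+o(1)$. Summing over the $n\le2/\theta$ values of $j$ gives
\[
\BP(D^->T^z)\ge\sum_j\BP(E_j)-C\sqrt\theta-o(1).
\]
Use \eqref{eq:sum}, and let $\theta\to0$, then $\eta\to0$, then $v\downarrow2z$ and $v'\uparrow1$. This proves \eqref{eq:goal}.
\end{proof}

\section{Discussion.}\label{sec:discussion}

\subsection{Short horizons.}
Corollary~\ref{cor:uniform} shows that the static model predicts the proportion of unexecuted orders correctly for $1\ll t\ll\sigma^{-2}$, and incorrectly for $t\gg\sigma^{-2}$.

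\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
A change of time gives our model with $\nu=\sigma^{-2}$ and $T=\sigma^2t$, so the second case follows from Theorem~\ref{thm:size}.

For the first case, couple the arrivals with those of the static model so that, given $X$, the two prices of an order arriving at time $s\le T$ differ with probability at most $|X_s|$. By \cite[Lemma 3.1]{KY}, changing one arrival changes the later number of orders in the book by at most two. In each model the mean numbers of bids and asks are equal. So the mean numbers of bids in the two models differ by $O(t\sqrt T)=o(t)$.

In the static model the number of bids divided by $t$ has almost sure lower limit $\kappa$ \cite[Corollary 2.3 and the proof of Proposition 4.1]{KY}. The total number of orders is subadditive, as in Lemma~\ref{lm:restart}, and the numbers of bids and asks differ by a symmetric random walk. The subadditive ergodic theorem therefore shows that this lower limit is a limit, also in mean.
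\end{proof}

\subsection{Gains from trade.}
The extra trading does not improve the allocation. Suppose that $F_a=F_b$, and regard an offset as the private part of a trader's valuation. The gain from trade is then the sum of the offsets of executed bids minus that of executed asks. The same difference taken over all arriving orders has mean zero, and the offsets lie in $[0,1]$. So the mean gain by time $T$, divided by $\nu T$, is at most $\rho(T)\sim\pi^2/\log^2T$ in absolute value. In the static uniform model the corresponding limit is $\int_\kappa^1x\,dx-\int_0^{1-\kappa}x\,dx=\kappa(1-\kappa)\approx0.170$.

\subsection{Role of the assumptions.}
The condition $F_a\le F_b$ makes $w$ nonnegative, which we use throughout. We have not treated offset laws that violate it, or market orders. Theorem~\ref{thm:quotes} concerns a uniformly chosen time. That suffices to rule out a limiting distribution for the spread, but we have not proved the limit law at the fixed time $T$. We give no rates of convergence.

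Finally, the walls consist of old orders, so the argument depends on the absence of cancellations and of traders who remove stale quotes. Because the theorems are uniform in $\nu$, faster trading alone cannot make this book follow its fundamental value. An extension of the results of \cite{KY} to long horizons would need some further feature in the model.

\end{document}
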